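# FUNCTIONS WITH THE SAME OPTIMIZER HAVE THE SAME LANDSCAPE: BUCKET RIGIDITY FOR BAYESIAN OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian optimization (BO) uses a Gaussian prior to search for the optimizer of an expensive function. Its sharpest guarantees depend on the shape of the objective near the optimum, which is understood only for particular kernels. Non-Replacement Function Space Sampling (NRFS) sorts functions into buckets by their optimizer and disregards differences within a bucket. We prove that little is lost by doing so. For every Gaussian prior on $N$ points, the location of the optimizer determines all optimality gaps simultaneously, up to logarithmic factors. By iterating the argument, we bound the number of near-optimal points that cannot be predicted from one another, across all scales. This yields a convergence rate that is independent of the kernel. If the prior is centered and the initial surrogate explains a fraction $1-\eta^2$ of its variance in every direction, single-sample NRFS finds and certifies the exact optimizer within $O(N^{C\eta^{2/3}}\log^2N)$ evaluations, where $C$ is an absolute constant. No policy can lower the exponent below $\eta^2$ for all priors.

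## 1 INTRODUCTION

Bayesian Optimization (BO) models an expensive objective as a Gaussian process (GP) and uses the posterior to choose evaluations. The cost of the search is governed by the *landscape*, the collection of gaps between each function value and the optimum. Fast rates are known when these gaps grow quadratically (de Freitas et al., 2012; Scarlett, 2018; Iwazaki, 2025) or follow a Brownian path (Grill et al., 2018).

These analyses have two limitations: 1) the landscape must be worked out separately for each family of kernels, and nothing comparable is available for a general covariance matrix. 2) Even for smooth kernels, the growth constant is random, and its distribution is usually left uncontrolled (see the discussion in Wang, 2026).

Anonymous (2027) suggests a different viewpoint. Their method, NRFS, assigns to each design point $x$ the *bucket* of functions minimized at $x$. The probability of this bucket is the Probability of Optimality (PO). Evaluating $x$ removes its bucket from consideration. They argue that effort spent separating functions within a bucket is wasted, and they seek a guarantee that holds for any landscape. Their analysis, however, concerns a closed-form substitute for the bucket rule, and its iteration bound comes from filling the design space.

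We address two questions raised by this viewpoint: (1) how different can two functions in the same bucket be, and (2) does NRFS admit a nontrivial guarantee that is the same for all kernels? Our answers are as follows.

- **Buckets are rigid** (Theorem 1). With high probability, every gap of the objective is within a logarithmic factor of the corresponding gap of its bucket's average function. This holds for every mean and covariance, however small the gaps are.
- **Few near-optimal points are unpredictable** (Theorem 2). We bound the length of any sequence of points whose gaps are small relative to their successive predictive standard deviations. The bound is the same for every centered prior.
- **A good surrogate gives a polynomial saving for every kernel** (Theorem 3). Without side information, independent values require order $N$ evaluations. With a surrogate of relative error $\eta$, NRFS needs only $N^{O(\eta^{2/3})}\log^2N$.

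Section 2 gives notation and related work. Section 3 states the results, Section 4 examines their sharpness on examples, and Section 5 concludes. The remaining proofs are in Appendix A.

## 2 BACKGROUND

Let $\mathcal X$ be a design space with $N\ge3$ points, such as a candidate set or a fine grid. Let $f$ be a Gaussian vector on $\mathcal X$ with mean $m$ and covariance $K$. We write

$$f(y)=m(y)+\langle a_y,Z\rangle,\qquad Z\sim\gamma,$$

where $\gamma$ is the standard Gaussian measure on $\mathbb R^n$ and $n=\operatorname{rank}K$. The prior is *centered* if $m=0$. We merge points whose values agree almost surely, so the minimizer $x^*$ is almost surely unique. The *gap* at $y$ is $\Delta(y)=f(y)-f(x^*)$. The prior predictive standard deviation given evaluations on $B\subset\mathcal X$ is

$$\sigma(y\mid B)=\operatorname{dist}\big(a_y,\operatorname{span}\{a_x:x\in B\}\big).$$

Throughout, $\delta\in(0,1/2]$ and $\Lambda=2\log(6N/\delta)$. The letter $C$ denotes absolute constants that may change between occurrences. The *barycenter* of a set $A$ with $\gamma(A)>0$ is $\mathbb E[Z\mid Z\in A]$.

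**Related work.** The distribution of the optimizer underlies entropy search (Hennig & Schuler, 2012), and Menet et al. (2025) study its estimation. Conditional means given the optimizer appear in the analysis of Thompson sampling by Russo & Van Roy (2016). We also use their observation that a posterior sample is exchangeable with the truth. Wang et al. (2026) study convergence rates of GP Thompson sampling. Wüthrich et al. (2021) prove kernel-independent bounds on the fraction of the expected optimum that a policy attains, which do not address exact identification. Guarantees for BO with cheap approximations, such as those of Kandasamy et al. (2016), depend on the information gain of the kernel.

The closest probabilistic results are isolation and anti-concentration inequalities. Beier & Vöcking (2006) bound the smallest gap of a random linear objective over binary vectors. Nazarov (2003) and Chernozhukov et al. (2015) control the probability that a Gaussian maximum falls in a short interval. Block et al. (2022) bound the probability that a near-optimal point of a GP lies far from the optimizer. Chatterjee (2014) and Ding et al. (2015) give conditions under which many well-separated near-optimal points exist. To our knowledge, no earlier result gives matching upper and lower estimates for all gaps of an arbitrary Gaussian vector.

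Our basic tool, Lemma 1, is a classical consequence of the Cameron–Martin formula. Aurzada & Dereich (2013) use such shifts to move boundaries in persistence problems. We apply it first to buckets and then to successive refinements of the bucket partition.

## 3 BUCKET RIGIDITY

### 3.1 Bucket profiles

In the coordinates $Z$, the bucket of $x$ is the polyhedron

$$\mathcal C_x=\{z:\ m(y)-m(x)+\langle a_y-a_x,z\rangle\ge0\text{ for all }y\},$$

and its PO is $\pi_x=\gamma(\mathcal C_x)$. For $\pi_x>0$, define the *bucket profile*

$$\bar\Delta_x(y)=\mathbb E[\Delta(y)\mid x^*=x].\tag{1}$$

The profile depends only on the prior and on $x$.

**Theorem 1.** *For every Gaussian prior and every $\kappa\in(0,1)$,*

$$P\big(\Delta(y)\ge\kappa\,\bar\Delta_{x^*}(y)\text{ for all }y\big)\ \ge\ N^{1-(1-\kappa)^{-2}}.\tag{2}$$

*Moreover, each of the following inequalities holds simultaneously for all $y$ with probability at least $1-\delta$:*

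$$\frac{\delta}{3\log N}\,\bar\Delta_{x^*}(y)\ \le\ \Delta(y)\ \le\ 2\log\frac{2N}{\delta}\;\bar\Delta_{x^*}(y).\tag{3}$$

The substance is the lower bound, where a union bound over $y$ would lose a factor $N$ in place of $\log N$. The estimate is multiplicative, so it remains informative arbitrarily close to the optimum.

Theorem 1 also connects Bayesian and frequentist assumptions. The profile is the landscape of $\bar f_x=\mathbb E[f\mid x^*=x]$. By Lemma 1 below, $\bar f_x-m$ has norm at most $\sqrt{2\log(1/\pi_x)}$ in the reproducing kernel Hilbert space of $K$. A typical sample has norm about $\sqrt n$, yet up to logarithmic factors it has the landscape of a function of norm $O(\sqrt{\log N})$.

A first consequence is that PO retains nearly all the information needed for a recommendation.

**Corollary 1.** *Let $\mathcal D$ be any data, $\hat y$ any recommendation based on $\mathcal D$, and $r\ge0$. Choose $\tilde y$ to maximize the posterior PO of the set $B(y)=\{x:\bar\Delta_x(y)\le3r\log N/\delta\}$. Then*

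$$P\Big(\Delta(\tilde y)\le\frac{6r\log N\,\log(2N/\delta)}{\delta}\Big)\ \ge\ P(\Delta(\hat y)\le r)-2\delta .$$

### 3.2 Growth under stationary kernels

For stationary priors the same argument gives a closed form. Let $\mathcal X\subset\{1,\dots,M\}^d$, and let $f-m$ be the restriction of a centered stationary Gaussian field $g$ on $\mathbb Z^d$. Define

$$\rho(h)^2=\operatorname{Var}\big(g(h)-2g(0)+g(-h)\big).$$

**Proposition 1.** *With probability at least $1-\delta$, every $y\in\mathcal X$ satisfies*

$$\Delta(y)\ \ge\ \frac{\delta\,\rho(y-x^*)}{C\,(d\log(dM))^{5/2}}.$$

*If $m$ is constant, then with probability at least $1-\delta$ we also have $\Delta(y)\le\sqrt{2\Lambda}\,\rho(y-x^*)$ for every $y$ with $2x^*-y\in\mathcal X$.*

This covers quadratic growth for smooth kernels, square-root growth for the exponential kernel, and oscillating or quasi-periodic kernels. It requires no regularity of the spectrum, and the dependence on $d$ and $\delta$ is explicit.

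### 3.3 Flat sequences

A near-optimal point is costly only if it cannot be predicted from other evaluations. We call $y_1,\dots,y_k$ a *$\tau$-flat sequence* if

$$0<\Delta(y_j)\le\tau\,\sigma(y_j\mid x^*,y_1,\dots,y_{j-1})\qquad\text{for all }j.\tag{4}$$

The sequence may be selected with full knowledge of $f$, and its gaps may range over arbitrarily many scales.

**Theorem 2.** *Fix a centered Gaussian prior and $\tau>0$. With probability at least $1-\delta$, every $\tau$-flat sequence has length at most*

$$\delta^{-C}\Lambda^2\exp\big(C(\tau\Lambda)^{2/3}\big).$$

For fixed $\delta$, the bound is $O(\log^2N)$ at $\tau=1/\log N$. It remains $N^{o(1)}$ whenever $\tau=o(\sqrt{\log N})$. This range is optimal: for independent standard Gaussian values, all non-optimal points together form a $3\sqrt{\log N}$-flat sequence with probability tending to one.

### 3.4 Theoretical analysis and convergence rates

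Suppose the search starts from side information $\mathcal D_0$ that is jointly Gaussian with $f$. We say that the surrogate has *relative error* $\eta\in(0,1]$ if

$$\operatorname{Cov}(f\mid\mathcal D_0)\preceq\eta^2K.\tag{5}$$

One example is a cheap simulator $f+e$, where $e$ is an independent Gaussian error with covariance at most $\eta^2K$. Another is a fully observed related task $\sqrt{1-\eta^2}\,f+\eta f'$, where $f'$ is an independent copy of $f$.

Evaluations are noise-free. Let $X_t=\{x_1,\dots,x_t\}$, and let $\mathcal D_t$ contain $\mathcal D_0$ and the first $t$ evaluations. Write $\pi_t(B)=P(x^*\in B\mid\mathcal D_t)$ and $q_t=1-\pi_t(X_t)$.

*Single-sample NRFS* draws one function from the posterior, conditioned on its optimizer being unevaluated, and evaluates that optimizer:

$$P(x_{t+1}=x\mid\mathcal D_t)=\pi_t(x)/q_t\qquad(x\notin X_t).\tag{6}$$

We stop at $S=\min\{t:q_t\le\delta/N\}$, when the posterior certifies that the optimizer has been evaluated.

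**Theorem 3.** *For every centered Gaussian prior and every surrogate with relative error $\eta$, single-sample NRFS satisfies, with probability at least $1-\delta$,*

$$x^*\in X_S\qquad\text{and}\qquad S\le\delta^{-C}N^{C\eta^{2/3}}\log^2N .$$

The proofs rest on four lemmas.

**Lemma 1.** *If $\gamma(A)=e^{-L}$, then the barycenter $b$ of $A$ satisfies $\|b\|\le\sqrt{2L}$. For every vector $v$,*

$$\gamma(A+v)\ge\exp\big(-\tfrac12(\sqrt{2L}+\|v\|)^2\big).$$

**Lemma 2.** *Let $\gamma(A)\ge e^{-L}$, let $b$ be the barycenter of $A$, and let $\theta\ge1$. Let $U$ be a finite set of vectors with $\langle u,z\rangle\ge0$ for all $u\in U$ and $z\in A$. Then there is a subspace $V$ of dimension at most $2Le^{7\theta^2}$ such that*

$$\langle u,b\rangle\ge\theta\operatorname{dist}(u,V)\qquad\text{for all }u\in U.$$

Lemma 1 says that a set can be moved slightly along its barycenter at little cost in probability. Lemma 2 says that this move increases every gap in proportion to its standard deviation outside a small subspace. The next lemma accumulates many such moves, refining the partition and recomputing the barycenters after each one.

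**Lemma 3.** *Fix a centered prior and $\tau>0$. With probability at least $1-\delta$ there is a subspace $V$, depending on $f$, such that*

$$\dim V\le\delta^{-C}\Lambda\exp\big(C(\tau\Lambda)^{2/3}\big),\qquad \Delta(y)\ge\tau\operatorname{dist}(a_y-a_{x^*},V)\quad\text{for all }y.$$

**Lemma 4.** *Call an evaluation a record if it is strictly closer to $x^*$, in the metric $\|a_x-a_y\|$, than all earlier evaluations. Under (6), the expected number of records is at most $2\log_2(2N)$.*

Lemma 3 and a determinant bound give Theorem 2. For Theorem 3, an evaluation makes progress if it extends a flat sequence or halves the posterior standard deviation at $x^*$. Theorem 2 limits the first kind of progress, and Lemma 4 limits the second. Exchangeability forces one of them to occur regularly until the search stops.

Unlike bounds based on information gain (Srinivas et al., 2010) or on smoothness (Bull, 2011), Theorem 3 contains no complexity measure of the kernel. In particular, if $\eta\le(\log N)^{-3/2}$, then $O(\log^2N)$ evaluations suffice at any fixed confidence.

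## 4 ANALYTICAL EXAMPLES

### 4.1 Sharpness of rigidity

Let the values be independent standard Gaussians. Then $\bar\Delta_x(y)\sim\sqrt{2\log N}$ for $y\ne x$. The smallest nonzero gap, multiplied by $\sqrt{2\log N}$, converges in law to a standard exponential variable (Leadbetter et al., 1983). With $\kappa=c/\log N$, both sides of (2) therefore tend to $e^{-2c}$. Thus (2) is asymptotically exact, including its constant, and independent values are extremal.

Gaussianity is essential. For independent uniform values, the profile is of order one while the smallest gap is of order $1/N$.

### 4.2 Search behavior

Theorem 3 cannot be obtained by evaluating the surrogate's best points in order. Take $f(x)=Z_1\cos(2\pi x/N)+Z_2\sin(2\pi x/N)$ and the related task of Section 3.4. The two optimizers are typically of order $\eta N$ grid points apart, so the saving must come from adaptivity.

Some polynomial dependence on $N$ is unavoidable for fixed $\eta$.

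**Proposition 2.** *Let $m=0$, $K=I$ and $\mathcal D_0=\sqrt{1-\eta^2}\,f+\eta f'$. For fixed $\alpha<\eta^2$, any policy evaluates $x^*$ within $N^\alpha$ steps with probability $o(1)$.*

*Proof.* The standardized residual $w=\eta f-\sqrt{1-\eta^2}\,f'$ has independent standard Gaussian coordinates and is independent of $\mathcal D_0$. Fix $\alpha'\in(\max\{\alpha,0\},\eta^2)$. Since $f(x^*)/\sqrt{2\log N}\to-1$ in probability and $f'(x^*)$ is standard Gaussian, we have $w(x^*)\le-\sqrt{2\alpha'\log N}$ with probability tending to one. Each new evaluation has such a residual with conditional probability at most $N^{-\alpha'}$. A union bound finishes the proof. □

## 5 CONCLUSION & FUTURE RESEARCH

Under any Gaussian prior, the optimizer determines the landscape up to logarithmic factors. This supports PO as a target for acquisition, and it leads to a rate for NRFS that holds for all kernels.

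Several questions remain. The optimal exponent in Theorem 3 lies between $\eta^2$ and $C\eta^{2/3}$, and we conjecture that it equals $\eta^2$. We have not optimized $C$, so the upper bound is informative only for small $\eta$. Theorem 3 also assumes a known centered prior and exact evaluations. It concerns one posterior sample per iteration and does not cover the variant that selects the mode of PO.

## A APPENDIX

Partitions are understood up to null sets, and cells of measure zero are discarded.

### A.1 Proof of Lemmas

#### A.1.1 Proof of Lemma 1

Jensen's inequality gives

$$e^{\|b\|^2}\le\mathbb E[e^{\langle b,Z\rangle}\mid Z\in A]\le e^{L+\|b\|^2/2},$$

so $\|b\|^2\le2L$. A change of variables and Jensen's inequality give

$$\gamma(A+v)=\int_Ae^{-\langle v,z\rangle-\|v\|^2/2}\,d\gamma(z)\ge e^{-L-\langle v,b\rangle-\|v\|^2/2}.$$

Now use $\langle v,b\rangle\le\|v\|\sqrt{2L}$. □

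#### A.1.2 Proof of Lemma 2

Choose $u_1,u_2,\ldots\in U$ for as long as possible, subject to

$$\langle u_j,b\rangle<\theta\sigma_j,\qquad\sigma_j=\operatorname{dist}(u_j,\operatorname{span}\{u_i:i<j\}).$$

Since $\langle u_j,b\rangle\ge0$, every $\sigma_j$ is positive. The procedure ends after some number $k$ of steps, and the span of the chosen vectors satisfies the required inequality. It remains to bound $k$.

Let $\nu=\gamma(\cdot\mid A)$ and $\xi_j=\langle u_j,Z\rangle/\sigma_j$. Under $\gamma$, the law of $\xi_j$ given $\xi_1,\dots,\xi_{j-1}$ is $\mathcal N(m_j,1)$, where $m_j$ is a function of those variables. Let $\nu_j$ be the corresponding conditional law under $\nu$. It is supported on $[0,\infty)$. By Markov's inequality, its mean is at most $2\theta$ with $\nu$-probability at least $1/2$. On that event there are two cases.

**Case 1** If $m_j\le2\theta+1$, the support constraint gives

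$$\mathrm{KL}(\nu_j\,\|\,\mathcal N(m_j,1))\ge-\log(1-\Phi(-m_j))\ge\Phi(-3\theta),$$

where $\Phi$ is the standard normal distribution function.

**Case 2** If $m_j>2\theta+1$, the two means differ by more than one. Relative entropy with respect to a unit-variance Gaussian is at least half the squared difference of the means, so it exceeds $1/2$.

Data processing and the chain rule now give

$$L\ge\mathrm{KL}(\nu\,\|\,\gamma)\ge\sum_{j\le k}\mathbb E_\nu\,\mathrm{KL}(\nu_j\,\|\,\mathcal N(m_j,1))\ge\tfrac k2\,\Phi(-3\theta).$$

Finally, the bound $\Phi(-s)\ge s\Phi'(s)/(1+s^2)$ gives $\Phi(-3\theta)\ge e^{-7\theta^2}$ for $\theta\ge1$. □

#### A.1.3 Proof of Lemma 3

If $\tau\ge\sqrt\Lambda$, take $V=\mathbb R^n$, since $n\le N\le e^{(\tau\Lambda)^{2/3}}$. Otherwise put

$$\theta=1+4(\tau\Lambda)^{1/3},\qquad\lambda=2\Lambda/\theta,$$

so that $\lambda\tau\le\frac12(\tau\Lambda)^{2/3}\le\Lambda/2$.

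**The partitions.** We construct partitions $\mathcal P_0,\mathcal P_1,\dots$ of $\mathbb R^n$ into closed convex cones, with $|\mathcal P_r|\le N^{r+1}$. Each cell $Q$ lies in one bucket $\mathcal C_x$, and on that cell we write $u_y=a_y-a_x$. The cell carries a subspace $V_Q$ and a linear form $t_Q$, nonnegative on $Q$, such that

$$\langle u_y,z\rangle\ge t_Q(z)\operatorname{dist}(u_y,V_Q)\qquad(z\in Q,\ y\in\mathcal X).\tag{7}$$

We allow $t_Q\equiv\infty$ when $V_Q$ contains every $u_y$, with the convention $\infty\cdot0=0$.

The partition $\mathcal P_0$ consists of the buckets, which are cones because the prior is centered. There we take $V_Q=\{0\}$ and $t_Q=0$.

To refine $\mathcal P_r$, put $L=(r+2)\Lambda$ and $A_Q=Q\cap\{t_Q\le\theta/2\}$. Call $Q$ *large* if $\gamma(A_Q)\ge e^{-L}$. Other cells are left unchanged. For a large cell, let $b$ be the barycenter of $A_Q$. Then

$$b\in Q,\qquad t_Q(b)\le\theta/2,\qquad\|b\|^2\le2L.$$

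By Lemma 2 we can enlarge $V_Q$ to a subspace $V'$, adding at most $2Le^{7\theta^2}$ dimensions, so that $\langle u_y,b\rangle\ge\theta\operatorname{dist}(u_y,V')$ for all $y$. Define

$$t'(z)=\min_{y:\,u_y\notin V'}\frac{\langle u_y,z\rangle}{\operatorname{dist}(u_y,V')},$$

with $\min\emptyset=\infty$. By (7), $t'\ge t_Q$ on $Q$. Split $Q$ according to which of the distinct linear forms attains the minimum. This gives at most $N$ closed convex cones, each equipped with $V'$ and $t'$. Property (7) is preserved.

**Progress in one refinement.** Let $T_r=t_Q(Z)$, where $Q\in\mathcal P_r$ contains $Z$, and let $F_r=\mathbb Ee^{-\lambda T_r}$. Fix a large cell $Q\in\mathcal P_r$, and put

$$A_Q'=\{z\in A_Q:\langle b,z\rangle\le2L\}.$$

The Gaussian tail bound gives $\gamma(A_Q\setminus A_Q')\le e^{-L}$. For $z\in A_Q'$, the point $\tilde z=z+b/L$ lies in $Q$ and satisfies

$$t_Q(\tilde z)\le t_Q(z)+\frac{\theta}{2L},\qquad t'(\tilde z)\ge t_Q(z)+\frac\theta L.$$

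With $\alpha=\lambda\theta/(2L)=1/(r+2)$, it follows that

$$e^{-\lambda t_Q(\tilde z)}-e^{-\lambda t'(\tilde z)}\ge(e^{-\alpha}-e^{-2\alpha})\,e^{-\lambda t_Q(z)}\ge\frac{e^{-1}}{r+2}\,e^{-\lambda t_Q(z)}.$$

The ratio of the Gaussian densities at $\tilde z$ and $z$ is

$$\exp\big(-\langle b,z\rangle/L-\|b\|^2/(2L^2)\big)\ge e^{-3}.$$

The function $e^{-\lambda t_Q}-e^{-\lambda t'}$ is nonnegative on $Q$, so we may restrict its integral to $A_Q'+b/L$. With $c=e^{-4}$, this gives

$$F_r-F_{r+1}\ge\frac c{r+2}\sum_{Q\text{ large}}\int_{A_Q'}e^{-\lambda t_Q}\,d\gamma.$$

The sum differs from $F_r$ by two omissions. The region $\{T_r>\theta/2\}$ contributes at most $e^{-\Lambda}$. Apart from that region, each cell, large or not, loses measure at most $e^{-L}$. These losses total at most $N^{r+1}e^{-L}\le e^{-\Lambda}$. Therefore

$$F_{r+1}-2e^{-\Lambda}\le\Big(1-\frac c{r+2}\Big)\big(F_r-2e^{-\Lambda}\big).$$

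**Conclusion.** Iterating from $F_0=1$ gives $F_R\le2e^{-\Lambda}+(2/R)^c$. Take $R=\lceil2(2e^{\lambda\tau}/\delta)^{1/c}\rceil$. Then

$$P(T_R<\tau)\le e^{\lambda\tau}F_R\le2e^{-\Lambda/2}+\delta/2\le\delta.$$

When $T_R\ge\tau$, (7) shows that the subspace of the cell containing $Z$ has the required property. Its dimension is at most

$$\sum_{r<R}2(r+2)\Lambda e^{7\theta^2}\le4R^2\Lambda e^{7\theta^2}\le\delta^{-C}\Lambda\exp\big(C(\tau\Lambda)^{2/3}\big).\qquad\square$$

#### A.1.4 Proof of Lemma 4

Define

$$B_t(x)=\{y:\|a_x-a_y\|<\min_{s\le t}\|a_x-a_{x_s}\|\},$$

with $B_0(x)=\mathcal X$. If $x\in X_t$, this set is empty. Otherwise it contains $x$ and is disjoint from $X_t$. The evaluation $x_{t+1}$ is a record exactly when $x_{t+1}\in B_t(x^*)$. Consider

$$\Psi_t=\sum_{x\notin X_t}\pi_t(x)\log_2\frac{2\pi_t(B_t(x))}{\pi_t(x)},$$

where terms with $\pi_t(x)=0$ vanish. Each term is at least $\pi_t(x)$, and $\Psi_0\le\log_2(2N)$.

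We update $\Psi_t$ in two stages. First draw $x_{t+1}$ and update the sets, keeping $\pi_t$ fixed. No term increases. Given $x_{t+1}\in B_t(x)$, the new point has law $\pi_t(\cdot\mid B_t(x))$. With probability at least $1/2$, its distance to $x$ is at most the smallest median of that distance. In that case either $x_{t+1}=x$, or $\pi_t(B_{t+1}(x))\le\pi_t(B_t(x))/2$. Either way, the term for $x$ falls by at least $\pi_t(x)$. Since $x_{t+1}$ and $x^*$ are independent given $\mathcal D_t$, the expected decrease is at least half the conditional probability of a record.

Next observe $f(x_{t+1})$ and replace $\pi_t$ by $\pi_{t+1}$. Posterior probabilities are martingales, and $(p,q)\mapsto p\log(2q/p)$ is jointly concave. This stage therefore does not increase the expectation. Summing over $t<S$ proves the lemma. □

### A.2 Proof of the landscape results

#### A.2.1 Proof of Theorem 1 and Corollary 1

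The dilated buckets $A_x=(1-\kappa)\mathcal C_x$ also partition $\mathbb R^n$. Write $\gamma(A_x)=e^{-L_x}$. Let $b_x$ and $b_x'$ be the barycenters of $\mathcal C_x$ and $A_x$.

Since $b_x'/(1-\kappa)\in\mathcal C_x$, convexity gives $A_x+\frac\kappa{1-\kappa}b_x'\subset\mathcal C_x$. Lemma 1 then yields

$$\pi_x\ge e^{-L_x/(1-\kappa)^2},\qquad\text{and hence}\qquad\|b_x\|\le\frac{\sqrt{2L_x}}{1-\kappa}.$$

The set $A_x+\kappa b_x$ also lies in $\mathcal C_x$. Each gap is affine and nonnegative on $\mathcal C_x$, and equals $\bar\Delta_x(y)$ at $b_x$. Hence $\Delta(y)\ge\kappa\bar\Delta_x(y)$ for all $y$ on $A_x+\kappa b_x$. With $p=(1-\kappa)^{-2}$, Lemma 1 and the convexity of $s\mapsto s^p$ give

$$\sum_x\gamma(A_x+\kappa b_x)\ge\sum_x\gamma(A_x)^p\ge N^{1-p}.$$

This proves (2). For $\kappa=\delta/(3\log N)\le1/5$ we have $p-1\le3\kappa$, so the right side is at least $e^{-\delta}\ge1-\delta$.

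For the upper bound, condition on $x^*=x$. Then $\Delta(y)$ is nonnegative and has a log-concave law. Every such variable $W$ satisfies $\mathbb EW^j\le j!\,(\mathbb EW)^j$ (Karlin et al., 1961). Thus $\mathbb Ee^{W/(2\mathbb EW)}\le2$ when $\mathbb EW>0$, and $P(W>s\,\mathbb EW)\le2e^{-s/2}$. A union bound over $y$ completes (3).

For Corollary 1, the choice of $\tilde y$ and the lower bound in (3) give

$$P(x^*\in B(\tilde y))\ge P(x^*\in B(\hat y))\ge P(\Delta(\hat y)\le r)-\delta.$$

Now apply the upper bound in (3). □

#### A.2.2 Proof of Proposition 1

Let $w$ be the spectral measure of $g$, and put $\psi_h(\omega)=|1-e^{i\omega\cdot h}|^2$. Then $\rho(h)=\|\psi_h\|_{L^2(w)}$.

List the elements of $\mathcal X-\mathcal X$ in nondecreasing order of $\rho$. Keep an element if it is not a $\{-1,0,1\}$-combination of those kept earlier. The kept vectors $h_1,\dots,h_k$ have distinct subset sums. Hence $2^k\le(kM)^d$, and so $k\le Cd\log(dM)$.

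Every $h\in\mathcal X-\mathcal X$ is a signed sum of distinct $h_i$ with $\rho(h_i)\le\rho(h)$. The function $h\mapsto\sqrt{\psi_h}$ is even and subadditive. By Cauchy–Schwarz, $w$-almost everywhere,

$$\psi_h\le\rho(h)\,u,\qquad u=k\sum_i\frac{\psi_{h_i}}{\rho(h_i)}.$$

Here and below, terms with $\rho(h_i)=0$ are omitted. Define

$$W_x=k\sum_i\frac{g(x+h_i)-2g(x)+g(x-h_i)}{\rho(h_i)},\qquad v_x=\mathbb E[ZW_x].$$

Bessel's inequality and the triangle inequality give $\|v_x\|\le k^2$. Moreover,

$$\langle a_y-a_x,v_x\rangle=\operatorname{Cov}(g(y)-g(x),W_x)=\tfrac12\int u\,\psi_{y-x}\,dw\ge\tfrac12\rho(y-x).$$

For $s>0$, the set $\mathcal C_x+sv_x$ therefore lies in $\mathcal C_x$, and on it $\Delta(y)\ge s\rho(y-x)/2$ for all $y$. By Lemma 1 and $\sum_x\pi_x\sqrt{\log(1/\pi_x)}\le\sqrt{\log N}$,

$$\sum_x\gamma(\mathcal C_x+sv_x)\ge1-sk^2\sqrt{2\log N}-\tfrac12s^2k^4.$$

Taking $s=\delta/(2k^2\sqrt{\log N})$ and using $N\le M^d$ proves the lower bound.

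For the upper bound, put $h=y-x^*$. Since $f(x^*-h)\ge f(x^*)$, we have

$$\Delta(y)\le f(x^*+h)-2f(x^*)+f(x^*-h).$$

A Gaussian union bound over at most $N^2$ second differences finishes the proof. □

#### A.2.3 Proof of Theorem 2

The points of a flat sequence are distinct, so its length is at most $N$. We may therefore assume $\tau\le\sqrt\Lambda$. Put $\zeta=\delta/N^2$. With probability at least $1-\delta$,

$$|f(x)-f(y)|\ge\zeta\|a_x-a_y\|\qquad\text{for all }x,y.\tag{8}$$

Work on this event and on the event of Lemma 3 at level $2\tau$. Let $V$ be the resulting subspace and $D=\dim V$.

Given a $\tau$-flat sequence, put $u_j=a_{y_j}-a_{x^*}$ and $\sigma_j=\operatorname{dist}(u_j,\operatorname{span}\{u_i:i<j\})$. Then $\sigma_j$ is at least the predictive standard deviation in (4), so $0<\Delta(y_j)\le\tau\sigma_j$. The vectors $w_j=u_j/\sigma_j$ have Gram determinant one and satisfy

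$$\|w_j\|\le\tau/\zeta,\qquad\operatorname{dist}(w_j,V)\le\tfrac12.$$

Every eigenvalue of their Gram matrix is at most $N\Lambda/\zeta^2$. The eigenvalues other than the largest $D$ sum to at most $\sum_j\operatorname{dist}(w_j,V)^2\le k/4$. If $k>2D$, the arithmetic–geometric mean inequality gives

$$1\le(N\Lambda/\zeta^2)^D\Big(\frac k{4(k-D)}\Big)^{k-D}\le(N\Lambda/\zeta^2)^D\,2^{-k/2}.$$

In all cases $k\le CD\Lambda$. Replacing $\delta$ by $\delta/2$ completes the proof. □

### A.3 Proof of Theorem 3

Let $\mu_t$ and $s_t$ be the posterior mean and standard deviation. Let $c_t(x,y)$ be the squared posterior correlation, set to zero if either variance vanishes. Note that $S\le N$.

**Gaps of the evaluated points.** Put $\beta=2\sqrt\Lambda$. Given $\mathcal D_t$, the event

$$|f(y)-\mu_t(y)|\le\beta s_t(y)\qquad\text{for all }y\tag{9}$$

fails with probability at most $Ne^{-2\Lambda}$. Call $y$ *plausible* if

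$$\mu_t(y)-\beta s_t(y)\le\min_x\big(\mu_t(x)+\beta s_t(x)\big).$$

On (9), $x^*$ is plausible. For $t<S$ we have $q_t>\delta/N$, so by (6) the point $x_{t+1}$ is implausible with conditional probability at most $N^2e^{-2\Lambda}/\delta$. A union bound over $t<N$ shows that, with probability at least $1-\delta$,

$$\Delta(x_{t+1})\le2\beta\big(s_t(x_{t+1})+s_t(x^*)\big)\qquad\text{for all }t<S.\tag{10}$$

For a point $x$, we distinguish two types of step $t<S$:

- *Type A for $x$:* $s_t(x_{t+1})\ge s_t(x)$ and $c_t(x,x_{t+1})\le3/4$.
- *Type B for $x$:* $s_t(x_{t+1})\le s_t(x)$ and $c_t(x,x_{t+1})>3/4$.

We first count these steps for $x=x^*$, on the events (8) and (10).

**Steps of type A.** If $x_{t+1}\ne x^*$, then

$$0<\Delta(x_{t+1})\le4\beta s_t(x_{t+1})\le8\beta s_t(x_{t+1})\sqrt{1-c_t(x^*,x_{t+1})}\le8\beta\eta\,\sigma(x_{t+1}\mid x^*,X_t).$$

For the last inequality, observe that $s_t^2(1-c_t)$ is the predictive variance given $X_t\cup\{x^*\}$ under the covariance $\operatorname{Cov}(f\mid\mathcal D_0)$. Predictive variances are minima of quadratic forms in the covariance, so (5) applies.

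Dropping conditioning points only increases $\sigma$. These evaluations therefore form a $16\eta\sqrt\Lambda$-flat sequence. By Theorem 2, outside an event of probability $\delta$, the number of type A steps is at most $\delta^{-C}\Lambda^2e^{C\eta^{2/3}\Lambda}$.

**Steps of type B.** Let $\ell_t=\min_{s\le t}\|a_{x^*}-a_{x_s}\|$, so that $s_t(x^*)\le\ell_t$. A type B step has $s_t(x^*)>0$ and $s_{t+1}(x^*)<s_t(x^*)/2$. If it is not a record, then (8) and (10) give

$$\zeta\ell_t\le\Delta(x_{t+1})\le4\beta s_t(x^*).$$

The first evaluation is a record, and $\ell_t$ changes only at records. Hence each record is followed by at most $1+\log_2(4\beta/\zeta)\le C\Lambda$ type B steps before the next one. By Lemma 4 and Markov's inequality, outside an event of probability $\delta$, there are at most $C\Lambda^2/\delta$ type B steps.

In total, with probability at least $1-4\delta$, the number of steps of either type for $x^*$ is at most

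$$n_0=\delta^{-C}\Lambda^2e^{C\eta^{2/3}\Lambda}.$$

**Exchangeability.** Let $G_t$ be the set of points $x$ for which at most $n_0$ steps before time $t$ were of type A or B. This set is determined by $\mathcal D_t$. Let $E_t$ be the event that $t<S$, that $x^*\in G_t$, and that step $t$ is of type A or B for $x^*$. By construction,

$$\sum_t\mathbf 1_{E_t}\le n_0+1.\tag{11}$$

Fix $\mathcal D_t$ with $t<S$. If $x^*\in X_t$, then $s_t(x^*)=0$ and the step is of type A. For $x,y\notin X_t$, the pair $(x^*,x_{t+1})$ equals $(x,y)$ with probability $\pi_t(x)\pi_t(y)/q_t$, which is symmetric in $x$ and $y$. At least one of the two orderings of any pair gives a step of type A or B. Consequently,

$$P(E_t\mid\mathcal D_t)\ge\pi_t(G_t\cap X_t)+\frac{\pi_t(G_t\setminus X_t)^2}{2q_t}\ge\tfrac12\pi_t(G_t)^2.$$

Jensen's inequality gives

$$P(E_t)\ge\tfrac12P(t<S,\ x^*\in G_t)^2\ge\tfrac12\big(P(S>t)-4\delta\big)_+^2.$$

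If $P(S>j)>5\delta$, summing over $t\le j$ and using (11) gives $(j+1)\delta^2/2\le n_0+1$. Thus, with probability at least $1-5\delta$,

$$S\le2(n_0+1)/\delta^2\le\delta^{-C}N^{C\eta^{2/3}}\log^2N.$$

Apply this bound with $\delta/10$ in place of $\delta$, which can only delay stopping. The claimed bound on $S$ then fails with probability at most $\delta/2$. Finally, $P(x^*\notin X_S)=\mathbb Eq_S\le\delta/N\le\delta/2$. □
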